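# Optimal Rates and Local Bandwidths for Density-Weighted Averages with Unbounded Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the minimax rate for estimating the average density, the density-weighted average derivative and the density-weighted conditional covariance when nothing is assumed about the support or tails of the $k$ regressors. The density has Hölder smoothness $a$, the regression functions have smoothness $b$ (with $a,b>1$ for the derivative), and the responses have bounded conditional moments. The average density can be estimated at rate $\sqrt N$ if and only if $a\ge(\sqrt{17}-1)k/8$. For the average derivative the condition is $4a^2+(k-2)a\ge k(k+2)$ together with $a+b\ge k/2+2$, whereas the usual kernel estimator needs $a\ge(k+2)/2$ even with the best nonrandom bandwidth for each distribution. The optimal rate is attained by a bandwidth that shrinks where the estimated density is small. A version that uses neither $a$ nor $b$ is $\sqrt N$ asymptotically normal whenever the inequalities are strict. Rates under tail restrictions are also derived.

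Keywords: density-weighting; average derivative; minimax rate; variable bandwidth; semiparametric estimation.

JEL classification codes: C13; C14.

## 1. Introduction

Many semiparametric estimators are sample averages of nonparametric estimates. They converge at rate $\sqrt N$ if the unknown functions are smooth enough and the smoothing parameter is well chosen. Density-weighted averages are the simplest examples. Weighting by the density cancels the random denominator of kernel regression, so these estimators need no trimming and no restriction on the support of the regressors.

Powell and Stoker (1996) derived the best bandwidth $h$ for such estimators. If the bias has order $h^\alpha$ and smoothing adds $N^{-2}h^{-\gamma}$ to the variance, the error has order $N^{-1/2}+N^{-2\alpha/(2\alpha+\gamma)}$. With $k$ regressors, $\gamma=k$ for the average density and $\gamma=k+2$ for the average derivative. If the density $f$ is known only to have $a$ bounded derivatives, one cannot count on more than $\alpha=a$, so the usual limit theory requires $a>\gamma/2$. Requirements of this size run from Powell, Stock and Stoker (1989) to Cattaneo, Farrell, Jansson and Masini (2024).

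A separate literature shows that $k/4$ derivatives are necessary and sufficient for the average density. It assumes bounded support, or measures smoothness in $L^2$. Neither literature says how much smoothness is needed in the setting for which density weighting was designed, or whether a well-chosen constant bandwidth is the best one can do there.

This paper answers both questions. Suppose that $f$ has Hölder smoothness $a$, that the regression functions have smoothness $b$ (with $a,b>1$ for the derivative), and that the responses have bounded conditional moments. With no condition on the tails of $f$, the minimax root mean squared error has exact order $N^{-\rho}$, where

$$\rho=\min\left\{\frac12,\ \frac{2\beta}{2\beta+\gamma},\ \frac{a(3a+2k)}{(a+k)(2a+\gamma)}\right\}.\tag{1.1}$$

Here $\beta$ is the order of the bias on a bounded support, equal to $2a$ for the average density. The third exponent is new. It puts the $\sqrt N$ threshold for the average density at $(\sqrt{17}-1)k/8\approx0.39k$, strictly between the two familiar values. Below the threshold, every estimator fails to be $\sqrt N$ consistent at some fixed distribution. The effect persists under ordinary moment conditions: with finite variances and $k\ge3$, the threshold for the average density still exceeds $k/4$.

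The explanation is that the worst bias comes from regions where $f$ is small, while the variance comes from regions where $f$ is large. The bandwidth should therefore be smaller in the tails, in proportion to $f^{1/\gamma}$. This is the opposite direction to Abramson's (1982) rule for density estimation. The rule can only be followed down to densities of order $N^{-a/(a+k)}$, because below that level an observation may have no neighbors from which to learn the size of $f$. The main step of the paper is to show that this obstacle binds every estimator.

The closest work on quadratic functionals is that of Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Giné and Nickl (2008). We use their orthogonal series U-statistics and, for the second exponent in (1.1), their random-sign lower bound in the form given by Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Härdle and Tsybakov (1993) study constant bandwidths for the average derivative, and Newey, Hsieh and Robins (2004) reduce its bias with twicing kernels.

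That unbounded support changes rates is known for density estimation, from Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). Our tail condition resembles one in the latter paper. Goldenshluger and Lepski (2022) and Cleanthous, Georgiadis and Lepski (2024) treat norms of a density on $\mathbf R^k$. The $L^2$ norm is hardest to estimate near zero, where its square is easy, so their rates do not give ours. Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) use bandwidths that vary with the density in goodness-of-fit testing. There the density is the known null hypothesis, and the obstacle above does not arise.

Section 2 gives the examples and assumptions. Section 3 splits a density-weighted average into local pieces, and Section 4 analyzes the estimator. Section 5 derives the lower bounds and states the main result, Proposition 5.2. Section 6 treats regressors with finite moments, and Section 7 concludes.

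## 2. The Estimation Problem and Examples

The data $z_1,\dots,z_N$ are i.i.d. with law $P$. Each $z$ contains a vector $x\in\mathbf R^k$ with density $f$. We write $\partial$ for the derivative in the first coordinate $x^{(1)}$. For a symmetric function $p(z,z')$, let

$$U_N(p)=\binom N2^{-1}\sum_{i<j}p(z_i,z_j).$$

The classical estimator of each parameter $\delta=\delta(P)$ below is $U_N(p_h)$, built from a symmetric kernel $K$ and a bandwidth $h$.

**Example 2.1** *(Average Density).* Here $z=x$, $\delta=\int f^2$ and $p_h=h^{-k}K((x-x')/h)$. Put $r_0(z)=f(x)$ and $\nu=0$.

**Example 2.2** *(Density-Weighted Average Derivative).* Here $z=(y,x)$, $g(x)=E[y|x]$, $\delta=E[f(x)\partial g(x)]$ and $p_h=-h^{-k-1}(\partial K)((x-x')/h)(y-y')$. Put $r_0(z)=f\partial g-(y-g)\partial f$ and $\nu=1$.

**Example 2.3** *(Density-Weighted Conditional Covariance).* Here $z=(y,u,x)$, $\delta=E[f(x)\mathrm{Cov}(u,y|x)]$ and $p_h=\frac12h^{-k}K((x-x')/h)(u-u')(y-y')$. Put $r_0(z)=\frac12f(x)\{(u-E[u|x])(y-E[y|x])+\mathrm{Cov}(u,y|x)\}$ and $\nu=0$.

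In each case $\gamma=k+2\nu$, and $2(r_0-\delta)$ is the usual influence function.

Let $C^a(L)$ be the set of functions on $\mathbf R^k$ whose derivatives of order $0,\dots,m=\lceil a\rceil-1$ are bounded by $L$, and whose $m$th derivatives change by at most $L|x-x'|^{a-m}$ when $|x-x'|\le1$.

**Assumption 1** *(Smoothness).* The density $f$ is in $C^a(L)$, with $a>0$.

- In Example 2.1 nothing more is required, and we set $b=a$.
- In Example 2.2, $a>1$, $g$ has a version in $C^b(L)$ with $b>1$, and $E[y^2|x]\le L$.
- In Example 2.3, $E[u|x]$, $E[y|x]$ and $E[uy|x]$ have versions in $C^b(L)$ with $b>0$, and $E[u^4+y^4|x]\le L$.

**Assumption 2** *(Tails).* For some $\theta\in[0,1)$, $\int f^{1-\theta}\le L$.

The leading case is $\theta=0$, which imposes nothing. By Hölder's inequality, a finite moment $E|x|^q$ allows any $\theta<q/(q+k)$.

Let $\mathcal P$ be the set of laws satisfying both assumptions. Fix a reference law $P_*$ whose density $f_*$ is infinitely differentiable, compactly supported and equal to a positive constant on $[0,1]^k$, and whose responses are fair signs independent of each other and of $x$. We take $L$ large enough that $P_*$ satisfies the assumptions with $L/2$. The minimax risk is

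$$\mathcal R_N=\inf_{\tilde\delta}\sup_{P\in\mathcal P}\big\{E_P(\tilde\delta-\delta(P))^2\big\}^{1/2},$$

where the infimum covers all estimators, including randomized ones.

Put $\alpha=a(1+\theta)$. Let $\beta$ equal $2a$, $\min(a+b-1,2a)$ and $2\min(a,b)$ in the three examples. The bulk and tail exponents are

$$\rho_B=\frac{2\beta}{2\beta+\gamma},\qquad\rho_T=\frac{\alpha}{2\alpha+\gamma}\Big(2+\frac{\alpha}{a+k}\Big),\qquad\rho=\min\{\tfrac12,\rho_B,\rho_T\}.\tag{2.1}$$

Throughout, $N$ is large and $\|\cdot\|_2$ is the root mean square. The constants $c$ and $C$, and those implied by $\lesssim$, do not depend on $N$ or $P$.

## 3. The Local Structure of Density-Weighted Averages

To let the bandwidth vary without creating new bias, we split $\delta$ into pieces that each have one location and one scale.

In this section and the next we assume $a\le\gamma$ and $b\le\gamma+1$. Nothing is lost. Truncating $a$ and $b$ at these values enlarges the model, after an increase in $L$. It leaves $\rho$ unchanged and preserves the inequalities $\rho_B>1/2$ and $\rho_T>1/2$.

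Let $\{\psi_\lambda\}$ be an orthonormal basis of continuously differentiable tensor-product Daubechies wavelets, with vanishing moments up to degree $2\gamma+1$. We use the following standard facts (Giné and Nickl 2016, Chapter 4).

- Each index $\lambda$ has a scale $\ell=\ell_\lambda\in\{1,\frac12,\frac14,\dots\}$. The scaling functions are counted in scale one.
- $\psi_\lambda$ vanishes outside a cube $Q_\lambda$ of side $C_0\ell$, with $C_0\ge1$. The cubes of scale $\ell$ are centered on a lattice of mesh $\ell$, with at most $2^k$ indices per center.
- $|\psi_\lambda|+\ell|\partial\psi_\lambda|\lesssim\ell^{-k/2}$.
- As $h\to0$, $\sum_{\ell_\lambda>h}\langle F,\psi_\lambda\rangle\psi_\lambda\to F$. The convergence is in $L^1$ if $F$ is integrable, and uniform if $F$ is bounded and uniformly continuous.

In the three examples define $p_\lambda(z,z')$ as

$$\psi_\lambda(x)\psi_\lambda(x'),\qquad\tfrac12(y-y')\{\psi_\lambda(x)\partial\psi_\lambda(x')-\psi_\lambda(x')\partial\psi_\lambda(x)\},\qquad\tfrac12(u-u')(y-y')\psi_\lambda(x)\psi_\lambda(x').$$

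Let $r_\lambda(z)=E[p_\lambda(z,z')|z]$ and $\delta_\lambda=Er_\lambda$.

If $F$ is integrable and $G$ is bounded, then $\int FG=\sum_\lambda\langle F,\psi_\lambda\rangle\langle G,\psi_\lambda\rangle$, summed scale by scale. This gives $\delta=\sum_\lambda\delta_\lambda$ in Examples 2.1 and 2.3. In Example 2.2 it does so on writing $e=fg$ and $\delta=\int(f\partial e-e\partial f)$, and integrating by parts in

$$\delta_\lambda=\langle e,\psi_\lambda\rangle\langle f,\partial\psi_\lambda\rangle-\langle f,\psi_\lambda\rangle\langle e,\partial\psi_\lambda\rangle.\tag{3.1}$$

**Size of the pieces.** Let $\bar f_\lambda$ be the average of $f$ over $Q_\lambda$, and put $A_\lambda=\min(\bar f_\lambda,\ell^a)$. There is a polynomial $\pi$, either zero or a Taylor polynomial of $f$, such that $|f-\pi|$ has average $\lesssim A_\lambda$ over $Q_\lambda$. Let $G\in C^b(L)$ have Taylor polynomial $G_\lambda$ at the center $x_\lambda$ of $Q_\lambda$. Then $f\cdot(G-G(x_\lambda))$ differs from a polynomial of degree less than $a+b$ by

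$$f\cdot(G-G_\lambda)+(f-\pi)(G_\lambda-G(x_\lambda)).$$

For $\varphi=\psi_\lambda$ or $\ell\partial\psi_\lambda$, the vanishing moments therefore give

$$|\langle f,\varphi\rangle|\lesssim\ell^{k/2}A_\lambda,\qquad|\langle f\cdot(G-G(x_\lambda)),\varphi\rangle|\lesssim\ell^{k/2}(\ell A_\lambda+\bar f_\lambda\ell^b).\tag{3.2}$$

At scale one these bounds hold simply because $f$ and $G$ are bounded.

The expression (3.1) is unchanged when $e$ is replaced by $f\cdot(g-g(x_\lambda))$. So in Example 2.2, $|\delta_\lambda|\lesssim\ell^{k-1}A_\lambda(\ell A_\lambda+\bar f_\lambda\ell^b)$. In the other examples, $|\delta_\lambda|\lesssim\ell^k(A_\lambda+\bar f_\lambda\ell^b)^2$. In all cases

$$|\delta_\lambda|\lesssim\ell^k(A_\lambda^2+\bar f_\lambda\ell^\beta).\tag{3.3}$$

Let $T(z)$ equal $1$, $1+|y|$ and $(1+|u|)(1+|y|)$ in the three examples, so that $E[T^2|x]\lesssim1$. With $\eta=\min(a,b)-\nu>0$, (3.2) also gives

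$$|r_\lambda(z)|\lesssim T(z)\,\ell^\eta\,1\{x\in Q_\lambda\}.\tag{3.4}$$

Summing the wavelet expansions shows that $\sum_\lambda r_\lambda=r_0$. In Example 2.2 the sum is $\partial e-y\partial f$. There the expansions of $f$ and $e$ may be differentiated term by term, since by (3.2) the differentiated series converge uniformly.

**The role of the tails.** Let $D$ be a cube of side $C_0s$ with $s\le1$, let $\bar f_D$ be the average of $f$ over $D$, and let $\tau\ge s^a$. On $D$, $f$ is within $Cs^a$ of a polynomial of bounded degree. The supremum of such a polynomial is at most a constant times its mean absolute value. Since $f\ge0$,

$$\sup_Df\lesssim\bar f_D+\tau.\tag{3.5}$$

It follows that $\bar f_D\lesssim(\bar f_D+\tau)^\theta|D|^{-1}\int_Df^{1-\theta}$, and hence

$$\min(1,\bar f_D/\tau)\le\frac{2\bar f_D}{\bar f_D+\tau}\lesssim\frac{\tau^{\theta-1}}{|D|}\int_Df^{1-\theta}.\tag{3.6}$$

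Take $D=Q_\lambda$ and $\tau=\ell^a$, and note that $A_\lambda^2\le\ell^{2a}\min(1,\bar f_\lambda/\ell^a)$. Assumption 2 then gives

$$\sum_{\ell_\lambda=\ell}\ell^kA_\lambda^2\lesssim\ell^\alpha.\tag{3.7}$$

**Second moments.** Let $\Lambda$ be a set of indices involving finitely many scales, and put $p_\Lambda=\sum_{\lambda\in\Lambda}p_\lambda$. We have $|p_\lambda|\lesssim T(z)T(z')\ell^{-k-\nu}1\{x,x'\in Q_\lambda\}$, and boundedly many terms of each scale are nonzero at any $(z,z')$. A sum of terms from a geometric sequence is comparable to its largest term, so

$$p_\Lambda^2\lesssim T(z)^2T(z')^2\sum_{\lambda\in\Lambda}\ell_\lambda^{-2k-2\nu}1\{x,x'\in Q_\lambda\}.$$

Taking expectations and using the Cauchy–Schwarz inequality,

$$Ep_\Lambda^2\lesssim\sum_{\lambda\in\Lambda}\ell_\lambda^{-\gamma}\int_{Q_\lambda}f^2.\tag{3.8}$$

These facts are collected in

**Proposition 3.1.** *Under Assumptions 1 and 2, with $a\le\gamma$ and $b\le\gamma+1$, we have $\delta=\sum\delta_\lambda$ and $r_0=\sum r_\lambda$, and (3.3)–(3.8) hold uniformly over $\mathcal P$.*

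## 4. Analysis of a Density-Dependent Bandwidth

### 4.1. The Estimator

Choose a bandwidth $h$ and a pilot window $w$ satisfying

$$h^\gamma\le\frac{\log N}N,\qquad N^{-1/k}\le w\le N^{-1/(a+k)}.\tag{4.1}$$

Put $t=1/(Nw^k)$. This is the density at which a window holds about one observation, and $w^a\le N^{-a/(a+k)}\le t\le1$.

Let $D_\lambda$ be the cube concentric with $Q_\lambda$ of side $C_0\max(\ell_\lambda,w)$. The first $N_1=\lfloor N/2\rfloor$ observations form the pilot sample. Let $\hat f_\lambda$ be the number of them in $D_\lambda$, divided by $N_1|D_\lambda|$. We keep a piece finer than $h$ when its scale is at least the local bandwidth:

$$\hat\Lambda=\Big\{\lambda:\ h\cdot\max(\hat f_\lambda,t)^{(1+\theta)/\gamma}\le\ell_\lambda\le h\Big\}.\tag{4.2}$$

With $\Lambda_0=\{\lambda:\ell_\lambda>h\}$, the estimator is

$$\hat\delta=U_N(p_{\Lambda_0})+U'(p_{\hat\Lambda}),\tag{4.3}$$

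where $U'$ is the U-statistic on the last $N-N_1$ observations. Each pair of observations enters through $O(\log N)$ terms when $h$ is a power of $N$.

Write $\tau_\ell=(\ell/h)^{\gamma/(1+\theta)}$ and $\ell_0=ht^{(1+\theta)/\gamma}$. No scale below $\ell_0$ is used. For $\ell_0\le\ell\le h$, the index $\lambda$ is kept exactly when $\hat f_\lambda\le\tau_\ell$.

Since $a+\alpha>2\nu$, we have $\gamma-\alpha<a+k$. Therefore

$$(\ell_0^a/t)^{\gamma/a}=h^\gamma t^{(\alpha-\gamma)/a}\le\frac{\log N}N\,N^{\max(\gamma-\alpha,0)/(a+k)}\le N^{-c}.\tag{4.4}$$

Thus $\tau_\ell\ge\ell^a$ at both $\ell=\ell_0$ and $\ell=h$. Both sides are powers of $\ell$, so the inequality holds in between. Also $\tau_\ell\ge t\ge w^a$. Hence (3.5) and (3.6) apply with $D=D_\lambda$ and $\tau=\tau_\ell$.

### 4.2. The Variance

By Hoeffding's decomposition, a centered U-statistic on $n$ observations equals its linear projection plus a remainder with second moment at most $2Ep^2/(n(n-1))$. We apply this to the first term of (4.3), and to the second conditionally on the pilot sample.

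By (3.4), the projection of the first term is within $Ch^\eta N^{-1/2}$ of $\frac2N\sum_i(r_0(z_i)-\delta)$ in $\|\cdot\|_2$. The projection of the second has norm at most $Ch^\eta N^{-1/2}$. By (3.8), $Ep_{\Lambda_0}^2\lesssim h^{-\gamma}$.

We next show that the finer pieces obey the same bound. Fix $\lambda$ with $\ell_0\le\ell\le h$, and write $F=\bar f_{D_\lambda}$. We have $N_1|D_\lambda|\tau_\ell\ge N_1w^kt\ge1/3$. If $F\ge2\tau_\ell$, Chernoff's bound gives

$$\Pr(\lambda\in\hat\Lambda)\le\exp(-N_1|D_\lambda|F/8)\le\exp\{-F/(24\tau_\ell)\}.$$

So in every case $\Pr(\lambda\in\hat\Lambda)\lesssim\tau_\ell^2/(F+\tau_\ell)^2$. By (3.5),

$$f(x)^2\Pr(\lambda\in\hat\Lambda)\lesssim\min\{f(x)^2,\tau_\ell^2\},\qquad x\in Q_\lambda.\tag{4.5}$$

Insert this in (3.8), and use $\ell^{-\gamma}=h^{-\gamma}\tau_\ell^{-1-\theta}$:

$$Ep_{\hat\Lambda}^2\lesssim h^{-\gamma}\int\sum_\ell\tau_\ell^{-1-\theta}\min(f^2,\tau_\ell^2)\lesssim h^{-\gamma}\int f^{1-\theta}\lesssim h^{-\gamma}.\tag{4.6}$$

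The middle step sums two geometric series, one over $\tau_\ell\le f(x)$ and one over $\tau_\ell>f(x)$. Both Hoeffding remainders therefore have norm $\lesssim N^{-1}h^{-\gamma/2}$.

### 4.3. The Bias

The remaining error is the sum of $\delta_\lambda$ over the omitted indices, all of which have $\ell\le h$. Since $\sum_{\ell_\lambda=\ell}\ell^k\bar f_\lambda\lesssim1$, the second term in (3.3) contributes $O(h^\beta)$. By (3.7), the first term contributes $O(\ell_0^\alpha)$ from the scales below $\ell_0$.

At a scale $\ell\in[\ell_0,h]$ the first term contributes at most $C\ell^{2a}V_\ell$, where

$$V_\ell=\sum_{\ell_\lambda=\ell}\ell^k\min(1,\hat f_\lambda/\tau_\ell)$$

bounds the volume that is dropped. For every $x$, $\sum_{\ell_\lambda=\ell}\ell^k|D_\lambda|^{-1}1\{x\in D_\lambda\}\lesssim1$. So Jensen's inequality and (3.6) give $EV_\ell\lesssim\tau_\ell^{\theta-1}$.

Removing pilot observation $i$ from the counts lowers $V_\ell$ by an amount $\Delta_i\le C/(N\tau_\ell)$. Each summand of $V_\ell$ is a concave function of its count that vanishes at zero, so $\sum_i\Delta_i\le V_\ell$. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1) gives

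$$\mathrm{Var}\,V_\ell\le E\sum_i\Delta_i^2\lesssim EV_\ell/(N\tau_\ell).$$

As $\tau_\ell^\theta\ge t\ge1/N$, we conclude that $\|V_\ell\|_2\lesssim\tau_\ell^{\theta-1}$.

The numbers $\ell^{2a}\tau_\ell^{\theta-1}$ form a geometric sequence with $O(\log N)$ terms. At $\ell=h$ the value is $h^{2a}\le h^\beta$. At $\ell=\ell_0$ it is $\ell_0^\alpha(\ell_0^a/t)^{1-\theta}\le N^{-c}\ell_0^\alpha$, by (4.4). The sum is therefore $O(h^\beta+\ell_0^\alpha)$, including when the sequence is constant. Together with Section 4.2, this proves

**Proposition 4.1.** *Under the conditions of Proposition 3.1 and (4.1), uniformly over $\mathcal P$,*

$$\Big\|\hat\delta-\delta-\frac2N\sum_{i=1}^N\big(r_0(z_i)-\delta\big)\Big\|_2\lesssim\frac{h^\eta}{\sqrt N}+\frac1{Nh^{\gamma/2}}+h^\beta+\ell_0^\alpha.\tag{4.7}$$

The variance has the same order as with the constant bandwidth $h$, while the bias from the tails has fallen from $h^\alpha$ to $\ell_0^\alpha$.

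### 4.4. Choice of the Bandwidth and the Window

Take $w=N^{-1/(a+k)}$ and $h^\gamma=N^{2\rho-2}$. The second term of (4.7) then equals $N^{-\rho}$. The third is at most $N^{-\rho}$ because $\rho\le\rho_B$. The fourth is at most $N^{-\rho}$ when $\alpha\{2-2\rho+\alpha/(a+k)\}\ge\rho\gamma$, which is the inequality $\rho\le\rho_T$.

In the $\sqrt N$ range the smoothness need not be known. For fixed $k$, $\gamma$ and $\theta$, the exponent $\rho_T$ increases with $a$, and it equals $1/2$ at a unique $a^*<\gamma/2$. Take

$$w=N^{-1/(a^*+k)},\qquad h^\gamma=(\log N)/N.\tag{4.8}$$

Then $\ell_0^{a^*(1+\theta)}$ equals $N^{-1/2}$ times a power of $\log N$. If $a>a^*$ and $\beta>\gamma/2$, then (4.1) holds and every term of (4.7) is $o(N^{-1/2})$. We have proved

**Proposition 4.2.** *Under Assumptions 1 and 2, $\mathcal R_N\lesssim N^{-\rho}$. If $\rho_B>1/2$ and $\rho_T>1/2$, then the estimator defined by (4.8), which uses none of $a$, $b$ and $L$, satisfies*

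$$\sqrt N(\hat\delta-\delta)\to_d\mathcal N\big(0,\,4\mathrm{Var}\,r_0(z)\big)\quad\text{for every }P\in\mathcal P.$$

## 5. Lower Bounds

Example 2.3 contains Example 2.1: take $u=y$ to be a fair sign independent of $x$. Every lower bound for arbitrary estimators in Example 2.1 therefore carries over.

### 5.1. Reduction to Poisson Processes

For $\sigma=0,1$, let $\mu_\sigma$ be a random finite measure on the sample space, with total mass $|\mu_\sigma|\ge1$. Let $d_0$ and $d_1$ be numbers with $|d_1-d_0|=\Delta$, and let $\mathcal P'\subset\mathcal P$. Suppose the following two conditions hold.

- With probability tending to one, the law $\mu_\sigma/|\mu_\sigma|$ lies in $\mathcal P'$, and its value of $\delta$ is within $\Delta/4$ of $d_\sigma$.
- The Poisson processes with random intensities $2N\mu_0$ and $2N\mu_1$ have laws at squared Hellinger distance $H^2\le1/16$.

Then for large $N$, every estimator satisfies

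$$\sup_{P\in\mathcal P'}P\big(|\tilde\delta-\delta(P)|\ge\Delta/4\big)\ge1/3.\tag{5.1}$$

To see this, note that the process has at least $N$ points with probability tending to one. A random choice of $N$ of them is an i.i.d. sample from $\mu_\sigma/|\mu_\sigma|$. Guess $\sigma$ by the $d_\sigma$ nearest to $\tilde\delta$. The two error probabilities sum to at least $1-H\ge3/4$, which gives (5.1).

### 5.2. The Tail Exponent

Suppose $\rho_T<1/2$, and consider Examples 2.1 and 2.2. We scatter two kinds of small bumps at random locations. Narrow bumps carry the change in $\delta$, and reveal it essentially only through close pairs of observations. Wide bumps hold about one observation each and are the same under both hypotheses. They produce enough close pairs by accident to hide those of the narrow bumps.

Define

$$w=N^{-1/(a+k)},\qquad\ell^{2\alpha+\gamma}=w^\alpha N^{-2},\qquad M_s=s^{\alpha-2a-k}\quad(s=\ell,w).\tag{5.2}$$

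Then $\ell^\alpha=N^{-\rho_T}$, which is of larger order than $N^{-1/2}$. It follows that $\ell^\gamma\le w^\alpha/N=w^{\alpha+a+k}$, so $\ell/w\to0$.

**The construction.** Let $\mathcal P^\circ$ consist of the laws in $\mathcal P$ for which $\int f^{1-\theta}<L$, and for which $f$ and the version of $g$ in Assumption 1 have compact support. Fix $P_0\in\mathcal P^\circ$ and a small $\kappa>0$. Let $\Omega$ be a cube of side $R\ge1$ at distance at least five from these supports. Let $\chi$ be a smooth even probability density, supported in the unit ball and bounded below on the ball of radius $1/2$.

A bump of width $s$, height $d$ and center $v$ is the measure with $x$-density $d\cdot\chi((x-v)/s)$. The measure $\mu_\sigma$ is $P_0$ plus two independent families of bumps, each with centers forming a homogeneous Poisson process on $\Omega$.

- The wide bumps have width $w$, height $\kappa w^a$ and expected number $M_w$. In Example 2.2, $y$ is a fair sign on them.
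- In Example 2.1, the narrow bumps have width $\ell$. If $\sigma=1$ they have height $\kappa\ell^a$ and expected number $M_\ell$. If $\sigma=0$ they have half that height and twice that expected number.
- In Example 2.2, the narrow bumps have width $\ell$, height $\kappa\ell^a$ and expected number $M_\ell$ under both hypotheses. On them $y$ is a sign with conditional mean $\sigma\kappa(x^{(1)}-v^{(1)})$.

**Membership in the model.** Let $R=R_N$ grow so fast that $N/R\to0$ and that, with probability tending to one, all centers are at least five apart. With probability tending to one, each family also has at most twice its expected number of bumps.

On this event the bumps have $C^a$ norm at most $C\kappa$ and total mass at most $C\kappa$. They add at most $C\kappa^{1-\theta}$ to $\int f^{1-\theta}$. In Example 2.2, multiplying each linear regression function by a smooth cutoff of unit radius extends it to a function with $C^b$ norm at most $C\kappa$. For small $\kappa$, therefore, $\mu_\sigma/|\mu_\sigma|$ lies in $\mathcal P^\circ$ and is within $C\kappa$ of $P_0$ in total variation.

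**Separation.** On the same event, the parameter equals $|\mu_\sigma|^{-2}\{\delta(P_0)+S_\sigma\}$, where $S_\sigma$ is the sum of the contributions of the individual bumps. Each bump has mass at most $1/N$ and contributes at most a constant times its mass. So $|\mu_\sigma|$ and $S_\sigma$ have variance $O(1/N)$.

The mean of $|\mu_\sigma|$ does not depend on $\sigma$. The means of $S_0$ and $S_1$ differ by a positive multiple of $M_\ell\ell^{2a+k}=\ell^\alpha$. Hence the first condition of Section 5.1 holds with $\Delta\ge c_\kappa\ell^\alpha$, for some $c_\kappa>0$.

**The Hellinger distance.** Call the points generated by one bump a cluster. We reveal which points share a cluster, but not the center or kind of any bump. This can only increase the distance. The points generated by $P_0$ are independent of the rest and carry no information about $\sigma$.

By the marking theorem (Last and Penrose 2017), the nonempty clusters, each listed in random order, form a Poisson process. Its intensity on $j$-tuples is $\omega_j+\omega_{j\sigma}$, the sum of a wide and a narrow part. A family of width $s$, height $d$ and expected number $M$ contributes

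$$\frac M{R^k}\,e^{-2Nds^k}\,\frac{(2Nd)^j}{j!}\int_\Omega\prod_{i=1}^j\chi\Big(\frac{x_i-v}s\Big)\,dv.\tag{5.3}$$

In Example 2.2 these are densities relative to fair signs, and the narrow integrand has the further factor $\prod_i\{1+\sigma\kappa y_i(x_i^{(1)}-v^{(1)})\}$.

The squared Hellinger distance between two Poisson processes is at most the squared Hellinger distance between their intensities (Reiss 1993, Section 3.2). Hence

$$H^2\le\sum_{j\ge1}\int\min\Big\{\frac{(\omega_{j1}-\omega_{j0})^2}{\omega_j},\ |\omega_{j1}-\omega_{j0}|\Big\}.\tag{5.4}$$

The narrow intensities vanish outside the set $E_j$ on which $x_1$ is within $\ell$ of $\Omega$ and every $x_i$ is within $2\ell$ of $x_1$. This set has volume at most $C^jR^k\ell^{k(j-1)}$. On it,

$$\omega_{j\sigma}\le\Gamma_j:=\frac{M_\ell\ell^k}{R^k}\frac{(C\kappa N\ell^a)^j}{j!},\qquad\omega_j\ge\frac{M_ww^k}{R^k}\frac{(c\kappa Nw^a)^j}{j!}.$$

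The second bound comes from the centers $v\in\Omega$ within $w/4$ of $x_1$, once $\ell\le w/8$. The constants here and below do not depend on $\kappa$, $j$ or $R$. Put

$$G=\frac{M_\ell^2\ell^k}{M_ww^k},\qquad\xi=\frac{N\ell^{2a+k}}{w^a}=\Big(\frac\ell w\Big)^{2a+k}\le1.$$

Multiplying the three bounds gives

$$\int_{E_j}\frac{\Gamma_j^2}{\omega_j}\le G\,\frac{(C\kappa\xi)^j}{j!}.\tag{5.5}$$

For $j\ge2$ we have $|\omega_{j1}-\omega_{j0}|\le2^j\ell^\nu\Gamma_j$. In Example 2.2 this is because the extra factor is within $(1+\ell)^j-1\le2^j\ell$ of one. So these terms contribute at most $C\kappa^2\ell^{2\nu}G\xi^2$ to (5.4).

For $j=1$ in Example 2.1, the two intensities differ only through the exponential in (5.3). Thus

$$|\omega_{11}-\omega_{10}|\le C\kappa(\ell/w)^{a+k}\Gamma_1\le C\kappa\xi^{1/2}\Gamma_1,$$

and the contribution is again at most $C\kappa^2G\xi^2$.

For $j=1$ in Example 2.2, the intensities agree unless $x_1$ is within $\ell$ of the boundary of $\Omega$, because $\chi$ is even. By the second bound in (5.4), the contribution is $O(N/R)$. Altogether,

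$$H^2\le C\kappa^2\ell^{2\nu}G\xi^2+o(1),\tag{5.6}$$

where the last term is absent in Example 2.1. By (5.2), $\ell^{2\nu}G\xi^2=N^2\ell^{2\alpha+\gamma}w^{-\alpha}=1$. So $H^2\le1/16$ for small $\kappa$, and (5.1) yields

**Proposition 5.1.** *In Example 2.1 or 2.2, suppose $\rho_T<1/2$. Let $\mathcal P'$ be the intersection of $\mathcal P^\circ$ with any total variation neighborhood of any $P_0\in\mathcal P^\circ$. There is $c>0$ such that, for all large $N$ and every estimator,*

$$\sup_{P\in\mathcal P'}P\big(|\tilde\delta-\delta(P)|\ge cN^{-\rho_T}\big)\ge1/3.$$

### 5.3. The Other Two Exponents and the Minimax Rate

The bound $\mathcal R_N\ge cN^{-1/2}$ follows from a two-point comparison with $P_*$. In Example 2.1 use the density $f_*\cdot\{1+s(f_*-\int f_*^2)\}$. In Example 2.2 keep $f_*$ and let $y$ be a sign with mean $s\,\partial f_*$. With $s=\kappa/\sqrt N$, the chi-squared distance per observation is $O(\kappa^2/N)$, while $\delta$ moves by at least $cs$.

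For the bulk exponent, let $\beta'$ equal $2a$, $a+b-1$ and $2b$ in the three examples, and suppose $2\beta'<\gamma$. Divide $[0,1]^k$ into cells of side $h\asymp N^{-2/(2\beta'+\gamma)}$. Let $\phi\ne0$ be smooth, with integral zero and support inside the unit cube. Write $\phi_h$ and $\phi_h'$ for $\phi$ and $\partial\phi$ evaluated at the rescaled position of $x$ within its cell. In the three examples set

$$(v_1,v_2)=\kappa(h^a\phi_h,\ h^a\phi_h),\qquad\kappa(h^a\phi_h,\ h^by\phi_h'),\qquad\kappa(h^bu\phi_h,\ h^by\phi_h).$$

In each cell, multiply $P_*$ by $1+\zeta(v_1\pm v_2)$. The signs $\zeta$ are fair and independent across cells, and the choice of $\pm$ is the hypothesis.

For small $\kappa$ these laws lie in $\mathcal P$. In Example 2.2 this holds because $g=\pm\zeta\kappa h^b\phi_h'/(1+\zeta\kappa h^a\phi_h)$ is $\kappa h^b$ times a uniformly smooth function of $x/h$. Direct integration shows that $\delta$ does not depend on the signs $\zeta$, and differs between the hypotheses by $c\kappa^2h^{\beta'}$.

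The Poisson processes in different cells are independent. A cell has an expected number $n\asymp Nh^k\lesssim h^{-2\nu}$ of points. Put $\bar v=\sup|v_1|+\sup|v_2|$ and $s=(1-\bar v^2)^{-1/2}$. Then $n\bar v^2\lesssim1$, since $a,b>\nu$. If the cell contains $J$ points, its likelihood ratios relative to $P_*$ are

$$\mathcal L_\pm=\tfrac12\prod_i\{1+(v_1\pm v_2)(z_i)\}+\tfrac12\prod_i\{1-(v_1\pm v_2)(z_i)\}\ge s^{-J},$$

by the inequality of arithmetic and geometric means.

Let inner products and norms refer to $P_*$ conditioned on the cell. For mean-zero $v$ and $v'$, the Poisson generating function gives

$$E\Big[s^J\prod_i\{1+v(z_i)\}\{1+v'(z_i)\}\Big]=\exp\{n(s-1)+ns\langle v,v'\rangle\}.$$

The squared Hellinger distance for the cell is at most $E[s^J(\mathcal L_+-\mathcal L_-)^2]$, which therefore equals

$$e^{n(s-1)}\big[\cosh(ns\|v_1+v_2\|^2)+\cosh(ns\|v_1-v_2\|^2)-2\cosh\{ns(\|v_1\|^2-\|v_2\|^2)\}\big].$$

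The bracket is $\cosh(4ns\|v_1\|^2)-1$ in Example 2.1. In the other examples $v_1$ and $v_2$ are orthogonal, and it is $4\sinh(ns\|v_1\|^2)\sinh(ns\|v_2\|^2)$. Both are $O(n^2\|v_1\|^2\|v_2\|^2)$. Summing over cells gives $H^2\lesssim\kappa^4N^2h^{2\beta'+\gamma}\lesssim\kappa^4$. By (5.1), $\mathcal R_N\ge cN^{-2\beta'/(2\beta'+\gamma)}$.

This gives the exponent $\rho_B$ in Example 2.1, and in Example 2.3 when combined with the reduction to Example 2.1. It does so in Example 2.2 when $b\le a+1$.

If $b>a+1$ and $\theta=0$ in Example 2.2, then $\rho_B=4a/(4a+\gamma)$ does not affect $\rho$. Indeed, either $4a\ge\gamma$ and $\rho_B\ge1/2$, or $4a<\gamma$ and $\rho_T<3a/(2a+\gamma)<\rho_B$.

Combining these bounds with Propositions 4.2 and 5.1 gives the main result.

**Proposition 5.2.** *Let Assumptions 1 and 2 hold. In Example 2.2, suppose also that $\theta=0$ or $b\le a+1$. Then, for large $N$,*

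$$cN^{-\rho}\le\mathcal R_N\le CN^{-\rho},\qquad\rho=\min\left\{\frac12,\ \frac{2\beta}{2\beta+\gamma},\ \frac{\alpha}{2\alpha+\gamma}\Big(2+\frac\alpha{a+k}\Big)\right\}.$$

*The upper bound is attained by the estimator (4.3).*

### 5.4. Failure at a Fixed Distribution

Limit theory for these estimators is usually stated for a fixed $P$, whereas the laws of Section 5.2 change with $N$. A category argument removes the difference. Impossibility results of this type go back to Ritov and Bickel (1990).

Consider Example 2.1 or 2.2, and let $\mathcal C$ be the closure of $\mathcal P^\circ$ in total variation. Suppose that laws $P_n\in\mathcal P$ converge to $P$. By the Arzelà–Ascoli theorem, along a subsequence the functions $f_n$, $g_n$ and $\partial g_n$ converge locally uniformly, with limits $f\in C^a(L)$, $g\in C^b(L)$ and $\partial g$. The bound on $Ey^2$ makes $y$ uniformly integrable, so $g$ is the regression function under $P$. The remaining conditions pass to the limit by Fatou's lemma. Since $f_n^2\to f^2$ in $L^1$, we also have $\delta(P_n)\to\delta(P)$. Thus $\mathcal C$ is a complete subset of $\mathcal P$ on which $\delta$ is continuous.

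Let $\rho_T<1/2$ and $s>\rho_T$. Suppose that $N^s(\tilde\delta_N-\delta(P))$ is bounded in probability for each $P\in\mathcal C$. Then $\mathcal C$ is the union over integers $m$ of the closed sets

$$\big\{P\in\mathcal C:\ P(|\tilde\delta_N-\delta(P)|>mN^{-s})\le\tfrac14\text{ for all }N\ge m\big\}.$$

By Baire's theorem, one of these sets contains a relative neighborhood of some $P_0\in\mathcal P^\circ$. This contradicts Proposition 5.1. Hence

**Proposition 5.3.** *In any of the three examples, suppose $\rho_T<1/2$. For every sequence of estimators and every $s>\rho_T$, there is a fixed $P\in\mathcal P$ under which $N^s(\tilde\delta_N-\delta(P))$ is not bounded in probability. In particular, no estimator is $\sqrt N$ consistent at every $P\in\mathcal P$.*

### 5.5. Constant Bandwidths

We now show that varying the bandwidth is essential. Let $K$ be a symmetric integrable kernel with integral one and $|\partial^\nu K(v)|\le C(1+|v|)^{-k-\nu}$. In Example 2.1, assume also that its Fourier transform is at most one, as it is for nonnegative and twicing kernels.

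Put $\ell=N^{-2/(2\alpha+\gamma)}$. Add to $P_*$ a number $\lceil\ell^{\alpha-2a-k}\rceil$ of bumps of width $\ell$ and height $\kappa\ell^a$, and reduce the weight of $P_*$ so that the total mass is one. Place all components at least $R$ apart. In Example 2.2, let $y$ have mean $\kappa(x^{(1)}-v^{(1)})$ on each bump. In Example 2.3, let $u$ and $y$ be fair signs with correlation $\kappa$ there. As in Section 5.2, this law is in $\mathcal P$ for small $\kappa$, and the bumps contribute at least $c\ell^\alpha$ to $\delta$.

The mean $Ep_h$ has three parts.

- Pairs within one bump contribute at most $C\ell^\alpha(\ell/h)^{k+\nu}$ in total.
- Pairs from different components contribute at most $CR^{-k-\nu}$, whatever the value of $h$.
- Pairs from $P_*$ contribute zero to both $Ep_h$ and $\delta$ in Examples 2.2 and 2.3. In Example 2.1 they contribute no more to $Ep_h$ than to $\delta$, by Plancherel's theorem.

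So for a large constant $B$ and large $R$, every $h\ge B\ell$ has $\delta-Ep_h\ge c\ell^\alpha/2$.

If $h<B\ell$, pairs in $[0,1]^k$ give $Ep_h^2\ge ch^{-\gamma}$. We have $\mathrm{Var}\,U_N(p_h)\ge2N^{-2}\mathrm{Var}\,p_h$ and $(Ep_h)^2\le2(Ep_h-\delta)^2+2\delta^2$. The mean squared error is therefore at least

$$2N^{-2}(Ep_h^2-2\delta^2)\ge cN^{-2}\ell^{-\gamma}=c\ell^{2\alpha}.$$

**Proposition 5.4.** *For any such kernel, in each example,*

$$\sup_{P\in\mathcal P}\ \inf_{h>0}\ \|U_N(p_h)-\delta(P)\|_2\ge cN^{-2\alpha/(2\alpha+\gamma)}.$$

*Thus the best nonrandom constant bandwidth, even when chosen with knowledge of $P$, misses the minimax rate by a power of $N$ whenever $\alpha<\min(\beta,\gamma/2)$.*

### 5.6. Interpretation and Examples

With no tail condition, $\rho_T\ge1/2$ is equivalent to $4a^2+(2k-\gamma)a\ge k\gamma$. Under Assumption 1, Proposition 5.2 then gives the following necessary and sufficient conditions for estimation at rate $\sqrt N$.

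- Average density: $a\ge(\sqrt{17}-1)k/8$.
- Average derivative: $a\ge\{2-k+(17k^2+28k+4)^{1/2}\}/8$ and $a+b\ge k/2+2$.
- Conditional covariance: $a\ge(\sqrt{17}-1)k/8$ and $b\ge k/4$.

Table 1 compares the thresholds for $a$ with the value $\gamma/2$ required by a constant bandwidth. For example, take three regressors, with two bounded derivatives of $f$ and $g$. Then (4.8) gives a $\sqrt N$ asymptotically normal estimator of the average derivative. The best constant bandwidth has worst-case error at least of order $N^{-4/9}$.

Smoothness of the regression function cannot replace the condition on $a$. The regression functions in Section 5.2 have bounded derivatives of every order.

## 6. The Optimal Rate for Regressors with Finite Moments

Assumption 2 limits how much probability lies where $f$ is small, but allows that probability to be arbitrarily far away. We now replace it by $E|x|^q\le L$, with $q>0$, in Examples 2.1 and 2.3. Again $L$ is large enough that $P_*$ satisfies the conditions with $L/2$. Put

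$$\theta=\frac q{q+k},\qquad\alpha=a(1+\theta),\qquad\rho_M=\frac{\alpha}{\alpha+a+k}\Big(2+\frac a{a+k}\Big),\qquad\rho=\min\{\tfrac12,\rho_B,\rho_M\}.$$

**Lower bound.** The constructions of Section 5.3 have bounded support and still apply. So suppose $\rho_M<1/2$. Take $\theta'$ slightly above $\theta$, and put $\alpha'=a(1+\theta')$. Repeat Section 5.2 for Example 2.1, with $P_0=P_*$, with $\Omega$ inside $\{|x|\le CR\}$, and with

$$\ell^{\alpha'+a+k}=w^aN^{-2},\qquad M_s=\ell^{a\theta'}s^{-a-k},\qquad R^q=\ell^{-a\theta'}.$$

Again $\ell/w\to0$ and $G\xi^2=1$, so (5.6) applies. With probability tending to one, the bumps have total mass $O(\kappa R^{-q})$ and the moment condition holds.

The only new feature is that bumps may overlap. Let $\epsilon_N=\ell^{a\theta'-a}R^{-k}$, which is a negative power of $N$ because $\theta'>\theta$. Cover $\Omega$ by polynomially many cubes of side $s$. Each holds a Poisson number of centers of bumps of width $s$, with mean at most $2\epsilon_N$. By a union bound, with probability tending to one no point lies in more than a fixed number of bumps. Their sum then has $C^a$ norm $O(\kappa)$.

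The overlaps add nonnegative cross terms to $\int f^2$. Their mean is the integral of the squared mean density of the bumps, which is $O(\ell^{2a\theta'}R^{-k})=O(\epsilon_N\ell^{\alpha'})$. This is negligible beside the separation $c\ell^{\alpha'}$. So $\mathcal R_N\ge c\ell^{\alpha'}$, and the exponent of this bound tends to $\rho_M$ as $\theta'\downarrow\theta$.

**Upper bound.** We may assume $a\le k/2$ and $b\le k+1$, since these truncations leave $\rho$ unchanged. Take $h^k=N^{2\rho-2}$, $w=N^{-1/(a+k)}$ and $t=w^a$, so that $h\le w$. Assign $\lambda$ to the shell $R\in\{1,2,4,\dots\}$ with $R\le1+|x_\lambda|<2R$. In (4.3), let $\hat\Lambda$ consist of the indices with $\ell\le h$ and

$$\max(\hat f_\lambda,t)\le\tau:=(\ell/h)^kR^q.$$

The bandwidth now shrinks with distance as well as with density. The proof of (4.5) is unchanged, and (4.6) becomes $Ep_{\hat\Lambda}^2\lesssim h^{-k}\int(1+|x|)^qf\lesssim h^{-k}$. The only part of the error that needs a new bound is the sum of $\ell^kA_\lambda^2$ over omitted indices.

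Fix a scale and a shell. The shell, enlarged by a constant, has volume $O(R^k)$ and probability $O(R^{-q})$. The sum is therefore at most a constant times

$$B_1=\min(\ell^{2a}R^k,\ \ell^aR^{-q}).$$

In particular, the shells with $R^q>N$ contribute $O(1/N)$ in total.

For the other shells, the fraction of pilot observations in the enlarged shell has root mean square $O(R^{-q})$. When $\tau\ge t$, an index is omitted only if $\hat f_\lambda>\tau$, so the omitted volume is at most $C/\tau$ times that fraction. The sum then has root mean square at most a constant times

$$B_2=\ell^{2a}\min(R^k,\ R^{-q}/\tau).$$

We maximize these bounds over real $\ell$ and $R\ge1$.

On $\tau\le t$, $B_1$ increases with $\ell$, so it is largest at $\tau=t$. Along that curve both entries of $B_1$ are powers of $R$, and the second is decreasing. So $B_1$ is at most the larger of its first entry at $R=1$ and its value where the entries cross. The former is at most $h^{2a}$. The latter is $\ell_*^\alpha$, where $\ell_*^{k-a\theta}=h^kt$.

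On $\tau\ge t$, the first entry of $B_2$ increases with $\ell$ and the second does not, since $2a\le k$. For fixed $R$, the maximum is thus at $\tau=\max(t,R^{-q-k})$. Along $\tau=R^{-q-k}$, $B_2$ is a power of $R$, so it is largest either at $R=1$, where it equals $h^{2a}$, or where $\tau=t$. At $\tau=t$ we have $B_2\le B_1$, because $\ell^a\le t$.

Each scale and shell therefore contributes $O(h^{2a}+\ell_*^\alpha)$. This is $O(N^{-\rho})$, because $\rho\le\rho_B$ and $\rho\le\rho_M$. There are $O(\log N)$ shells with $R^q\le N$. Each has $O(\log N)$ scales with $\tau\ge t$, and the bounds for its finer scales decrease geometrically. Hence $\mathcal R_N\lesssim N^{-\rho}\log^2N$, and we have

**Proposition 6.1.** *In Examples 2.1 and 2.3, under Assumption 1 and $E|x|^q\le L$,*

$$\mathcal R_N=N^{-\min\{1/2,\ \rho_B,\ \rho_M\}+o(1)}.$$

At $a=k/4$, the inequality $\rho_M<1/2$ is equivalent to $q<8k/9$. The classical threshold $k/4$ therefore fails whenever the regressors are known to have fewer than $8k/9$ moments. This includes finite variances in three or more dimensions.

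## 7. Conclusion

Density weighting allows an estimator to be computed without regard to the tails of the regressors. The tails nevertheless determine how much smoothness is needed for $\sqrt N$ estimation. This paper has found that amount exactly, along with the minimax rate when there is less. When smoothness is limited, the best constant bandwidth loses a power of $N$. A bandwidth that decreases with the estimated density, down to the level at which the density can no longer be estimated, is rate optimal.

Some cases remain open. For the average derivative, we have not treated $a\le1$ or $b\le1$. Our bounds for it need not match when $\theta>0$ and $b>a+1$, and we have not found its rate under moment conditions. Below the $\sqrt N$ threshold the estimator uses the values of $a$ and $b$. Finally, the results concern orders of magnitude, and the constants in (4.2) and (4.8) would need calibration in applications.

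## References

[1] Abramson, I.S. (1982), "On Bandwidth Variation in Kernel Estimates: A Square Root Law," *Annals of Statistics*, 10, 1217-1223.

[2] Balakrishnan, S. and L. Wasserman (2019), "Hypothesis Testing for Densities and High-Dimensional Multinomials: Sharp Local Minimax Rates," *Annals of Statistics*, 47, 1893-1927.

[3] Bickel, P.J. and Y. Ritov (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā*, Series A, 50, 381-393.

[4] Birgé, L. and P. Massart (1995), "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23, 11-29.

[5] Boucheron, S., G. Lugosi and P. Massart (2013), *Concentration Inequalities*, Oxford University Press.

[6] Cattaneo, M.D., M.H. Farrell, M. Jansson and R.P. Masini (2024), "Higher-Order Refinements of Small Bandwidth Asymptotics for Density-Weighted Average Derivative Estimators," arXiv:2301.00277.

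[7] Chhor, J. and A. Carpentier (2021), "Goodness-of-Fit Testing for Hölder-Continuous Densities: Sharp Local Minimax Rates," arXiv preprint.

[8] Cleanthous, G., A.G. Georgiadis and O.V. Lepski (2024), "Adaptive Estimation of $L_2$-Norm of a Probability Density and Related Topics I. Lower Bounds," arXiv:2405.16515.

[9] Giné, E. and R. Nickl (2008), "A Simple Adaptive Estimator of the Integrated Square of a Density," *Bernoulli*, 14, 47-61.

[10] Giné, E. and R. Nickl (2016), *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press.

[11] Goldenshluger, A. and O. Lepski (2014), "On Adaptive Minimax Density Estimation on $\mathbf R^d$," *Probability Theory and Related Fields*, 159, 479-543.

[12] Goldenshluger, A. and O. Lepski (2022), "Minimax Estimation of Norms of a Probability Density," Parts I and II, *Bernoulli*, 28.

[13] Härdle, W. and A.B. Tsybakov (1993), "How Sensitive are Average Derivatives?," *Journal of Econometrics*, 58, 31-48.

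[14] Juditsky, A. and S. Lambert-Lacroix (2004), "On Minimax Density Estimation on $\mathbf R$," *Bernoulli*, 10, 187-220.

[15] Last, G. and M. Penrose (2017), *Lectures on the Poisson Process*, Cambridge University Press.

[16] Laurent, B. (1996), "Efficient Estimation of Integral Functionals of a Density," *Annals of Statistics*, 24, 659-681.

[17] Newey, W.K., F. Hsieh and J.M. Robins (2004), "Twicing Kernels and a Small Bias Property of Semiparametric Estimators," *Econometrica*, 72, 947-962.

[18] Powell, J.L., J.H. Stock and T.M. Stoker (1989), "Semiparametric Estimation of Index Coefficients," *Econometrica*, 57, 1403-1430.

[19] Powell, J.L. and T.M. Stoker (1996), "Optimal Bandwidth Choice for Density-Weighted Averages," *Journal of Econometrics*, 75, 291-316.

[20] Reiss, R.-D. (1993), *A Course on Point Processes*, Springer.

[21] Ritov, Y. and P.J. Bickel (1990), "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18, 925-938.

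[22] Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305-1321.

**TABLE 1: DENSITY SMOOTHNESS $a$ NEEDED FOR $\sqrt N$ ESTIMATION, WITH NO TAIL CONDITION**

| Dimension $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| *Average density* | | | | | | |
| Constant bandwidth (necessary) | 0.50 | 1.00 | 1.50 | 2.00 | 2.50 | 5.00 |
| Best estimator (exact threshold) | 0.39 | 0.78 | 1.17 | 1.56 | 1.95 | 3.90 |
| *Average derivative* | | | | | | |
| Constant bandwidth (necessary) | 1.50 | 2.00 | 2.50 | 3.00 | 3.50 | 6.00 |
| Best estimator (exact threshold) | 1.00 | 1.41 | 1.82 | 2.21 | 2.61 | 4.57 |

The average derivative rows assume $a,b>1$ and $a+b\ge k/2+2$. The constant bandwidth rows refer to the kernels of Section 5.5.
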